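\documentclass[]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand*{\bb}[1]{\mathbb{#1}}
\newcommand*{\xh}{\hat{x}}
\newcommand*{\Xh}{\hat{X}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cY}{\mathcal{Y}}
\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cI}{\mathcal{I}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cM}{\mathcal{M}}
\newcommand*{\bl}{\bm{\ell}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Every Finite Information Bottleneck Problem Has Finitely Many Bifurcations: The IB's ODE Without Assumptions}
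\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A solution of the Information Bottleneck (IB) equations obeys an ordinary differential equation (ODE) in the tradeoff parameter $\beta$, provided that it is differentiable in $\beta$. Agmon derived the ODE under this assumption, and conjectured that away from bifurcations it is non-singular whenever the solution's clusters are distinct. We remove the assumption and settle the conjecture. For every finite IB problem there is a finite set of $\beta$ values, whose size is bounded in terms of the alphabets alone, outside of which every solution lies on a real-analytic branch. Between these values the solutions form finitely many convex polytopes of fixed combinatorial type, and the ODE is non-singular exactly at their vertices. These are the solutions whose inverse encoders are linearly independent. No genericity, positivity or optimality is assumed.

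The conjecture follows as stated for binary sources and for solutions with at most three clusters. It fails with four clusters, and it can fail at optimal solutions throughout an interval of $\beta$. The main step uses Ax's theorem to show that $\beta$ is transcendental over a solution's probabilities along each branch of vertices. We also correct two terms of the ODE, and prove that root-tracking with the corrected equation has second-order accuracy.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Information Bottleneck (IB) asks how much information about a label $Y$ can survive the compression of an input $X$. A \textit{finite IB problem} is a joint distribution $p(y|x)p(x)$ on finite alphabets $\cX$ and $\cY$, where we take $p(x)>0$ for all $x$. An \textit{encoder} $p(\xh|x)$ into a finite set of $T$ \textit{clusters} defines a Markov chain $Y\longleftrightarrow X\longleftrightarrow\Xh$, and the \textit{IB curve} \cite{tishby,ww} is
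\begin{equation}\label{eq:curve}
I_Y(I_X):=\max_{p(\xh|x)}\big\{I(Y;\Xh):\ I(X;\Xh)\le I_X\big\}\;.
\end{equation}
We call an encoder \textit{optimal at} $\beta>0$ if it minimizes $\cL_\beta:=I(X;\Xh)-\beta I(Y;\Xh)$ among encoders with any number of clusters. Such an encoder satisfies the \textit{IB Equations} of Tishby, Pereira and Bialek \cite{tishby},
\begin{align}
p(\xh|x)&=\frac{p(\xh)}{Z(x)}\,e^{-\beta d(x,\xh)}\;,\qquad d(x,\xh):=D_{KL}\big[p(y|x)\,\|\,p(y|\xh)\big]\;,\label{eq:enc}\\
p(y|\xh)&=\sum_x p(y|x)p(x|\xh)\;,\qquad p(\xh)=\sum_x p(\xh|x)p(x)\;.\label{eq:dec}
\end{align}
Here the \textit{partition function} $Z$ normalizes the encoder, the \textit{inverse encoder} $p(x|\xh)$ comes from Bayes' rule, and $p(y|\xh)$ is the \textit{decoder}. One Blahut-Arimoto iteration $BA_\beta$ takes a decoder and a marginal, forms an encoder by \eqref{eq:enc}, and returns its decoder and marginal \eqref{eq:dec}. The solutions of the IB Equations, optimal or not, are the zeros of $Id-BA_\beta$, and are called \textit{IB roots}.

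If a root $\bm x(\beta)$ is differentiable in $\beta$, then the chain rule gives the \textit{IB ODE},
\begin{equation}\label{eq:implicit}
\big(I-D_{\bm x}BA_\beta\big)\,\tfrac{d\bm x}{d\beta}=D_\beta BA_\beta\;.
\end{equation}
The main theorem of Agmon \cite[Theorem 1]{agmon} spells this out in logarithmic decoder coordinates, for a root that is assumed to be a differentiable function of $\beta$ with no vanishing coordinates. It is the basis of a root-tracking algorithm, which follows an earlier one for rate-distortion (RD) \cite{rtrd}. The theorem does not say when its assumption holds, nor when \eqref{eq:implicit} determines the derivative. For that, \cite[Conjecture 5]{agmon} proposes that $I-D_{\bm x}BA_\beta$ is non-singular at every \textit{reduced} root, one whose clusters are distinct and have positive mass, except possibly at \textit{bifurcations}, where the number of solutions changes. How many bifurcations there can be is also left open.

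Earlier work on IB bifurcations is mostly local. It gives conditions for a given root to lose stability at a given $\beta$, and describes the branches that emerge generically; e.g., \cite{gedeon,zaslavsky,wu}. These conditions do not prevent a root from being degenerate on a whole interval of $\beta$. Another line of work bounds the number of clusters needed to achieve \eqref{eq:curve}. The bound $|\cX|+1$ of \cite{ww} is tight for $|\cX|\ge3$ \cite{benger}, while Tang and Chen \cite{tang} recently showed that two clusters suffice for a binary source. We know of no earlier result that gives non-singularity, or finitely many possible clusters, for an arbitrary finite problem.

In this work we prove both, outside a finite set of $\beta$ values (Theorem \ref{thm:main}). Every root then lies on a real-analytic branch, and the Jacobian is non-singular if and only if the root's inverse encoders are linearly independent. This holds for every finite problem, including those with symmetries or zero probabilities.

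Analyticity alone cannot give such a result. Consider the toy Lagrangian
\begin{equation}\label{eq:toy}
(x^2+xy^2)-\beta\,(2x+y^2)
\end{equation}
on $\bb R^2$. Its only critical point is $(\beta,0)$, where the first summand has a positive definite Hessian. Yet the Hessian of \eqref{eq:toy} there is $\diag(2,0)$, for every $\beta>0$. What separates the IB from \eqref{eq:toy} is that its first derivatives are logarithms of probabilities, while its second derivatives are rational in them. A persistent singularity would make $\beta$ an algebraic function of the probabilities, as $\beta=x$ is in the toy example. We rule this out with Ax's theorem \cite{ax}, the functional version of Schanuel's conjecture.

Ax's theorem was recently used to show that a Gaussian mixture has finitely many critical points; see Okuno \cite{okuno}, who credits the idea to Wang, and Am\'endola and Rodriguez \cite{amendola}. Applying it to linear relations among logarithms with transcendental coefficients goes back to the study of generic powers \cite{zilber,bkw}. Our argument owes its outline to these works. The step particular to the IB is a rank inequality supplied by the convexity of $I(X;\Xh)$, which yields non-singularity as well as finiteness.

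Section \ref{sec:independent} decomposes roots into independent ones. Section \ref{sec:ODE} states the main theorem, and Section \ref{sec:transcendence} proves the transcendence result behind it. Section \ref{sec:bifurcations} completes the proof and determines how far the conjecture holds as stated. Section \ref{sec:tracking} gives consequences for root-tracking and for the IB curve.

\paragraph*{Notations.}
Clusters of zero mass are always discarded, logarithms are natural, and $e^{-\infty}:=0$. We write $\Delta[S]$ for the finitely supported probability distributions on a set $S$, and $q_{\xh}\in\Delta[\cX]$ and $r_{\xh}\in\Delta[\cY]$ for the inverse encoder and decoder of $\xh$. The transcendence degree of a field over $\bb R$ is denoted $\td$. Numbered references to \cite{agmon} are to its arXiv version.

\section{Independent roots of the IB}
\label{sec:independent}

Merging identical clusters removes one source of redundancy from a root. We now identify a second one, linear dependence among inverse encoders, and then set up coordinates that allow for vanishing probabilities.

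\medskip
At a root, Bayes' rule and \eqref{eq:enc} give
\begin{equation}\label{eq:bayes}
q_{\xh}(x)=p(x)\,e^{-\beta d(x,\xh)}/Z(x)\;.
\end{equation}
So two clusters of a root have the same decoder exactly when they have the same inverse encoder. Merging such clusters, or splitting a cluster into copies, preserves the IB Equations and both informations. As in \cite{harremoes,agmon}, we regard a reduced root as the element of $\Delta[\Delta[\cY]]$ that puts mass $p(\xh)$ at $r_{\xh}$. Convex combinations of roots are taken in this space.

We call a root \textit{independent} if its vectors $q_{\xh}$ are linearly independent. Such a root is reduced and has $T\le|\cX|$. Write $\cR_Z(\beta)$ for the set of reduced roots at $\beta$ whose partition function is $Z$. The following lemma is a variant of the convexity arguments in \cite{ww} and \cite[Section 5.3]{agmon} which includes sub-optimal roots.

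\begin{lemma}\label{lem:convex}
Fix $\beta>0$.
\begin{enumerate}
\item[(a)] Each $\cR_Z(\beta)$ is convex. Its extreme points are its independent roots, and each of its elements is a finite convex combination of these. The Lagrangian $\cL_\beta$ is constant on it.
\item[(b)] Optimal encoders exist and are roots. Their reduced forms make up exactly one of the sets $\cR_Z(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $r\in\Delta[\cY]$, let $q^r$ be the right-hand side of \eqref{eq:bayes} with decoder $r$. Let $\mathcal C_Z$ be the set of $r$ for which $q^r$ is a probability vector and $\sum_x p(y|x)q^r(x)=r(y)$. Then
\begin{equation}\label{eq:polytope}
\cR_Z(\beta)=\Big\{w\in\Delta[\mathcal C_Z]:\ \sum_r w(r)\,q^r=p_X\Big\}\;.
\end{equation}
Indeed, the linear constraint says that $Z$ normalizes \eqref{eq:enc}, and membership in $\mathcal C_Z$ then amounts to \eqref{eq:dec}. The elements of \eqref{eq:polytope} supported in a given finite set form a face of it. This face is a polytope in the standard form of linear programming, so its vertices are the $w$ for which $(q^r)_{r\in\supp w}$ are linearly independent. Finally, averaging the logarithm of \eqref{eq:enc} and using $\bb E\,d(X,\Xh)=I(X;Y)-I(Y;\Xh)$ gives $\cL_\beta=-\bb E\log Z(X)-\beta I(X;Y)$.

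(b) Every encoder satisfies
\begin{equation}\label{eq:phi}
\cL_\beta=\sum_{\xh}p(\xh)\,\varphi_\beta(q_{\xh})\;,\qquad
\varphi_\beta(q):=D_{KL}[q\|p_X]-\beta D_{KL}\Big[\sum_x q(x)p(\cdot|x)\,\Big\|\,p_Y\Big]\;,
\end{equation}
and every way of writing $p_X$ as a finite mixture defines an encoder. The minimum is thus the convex envelope of the continuous function $\varphi_\beta$ at $p_X$, which is attained \cite{ww}.

Given an encoder, let $p^+(\xh|x)$ be the right-hand side of \eqref{eq:enc}. Then
\[
\cL_\beta+\beta I(X;Y)=\bb E\,D_{KL}\big[p(\cdot|X)\,\|\,p^+(\cdot|X)\big]-\bb E\log Z(X)\;.
\]
At $p^+$ the left-hand side is at most $-\bb E\log Z(X)$, because updating the marginal and the decoder can only decrease $\bb E[\log\frac{p^+(\Xh|X)}{p(\Xh)}+\beta d(X,\Xh)]$, as in \cite{tishby}. So an optimal encoder equals its $p^+$, and is a root.

Time-sharing two optimal encoders gives an optimal encoder by \eqref{eq:phi}, and hence a root. It contains the clusters of both, so by \eqref{eq:bayes} its partition function equals that of each. All optimal roots therefore share one $Z$. By (a), every root with this $Z$ is optimal.
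\end{proof}

Next, we fix the locations of the zeros. For $S\subseteq\cX\times\{1,\dots,T\}$, let $S'$ be the set of pairs $(y,\xh)$ such that $p(y|x)>0$ for some $(x,\xh)\in S$. Call $S$ a \textit{pattern} if it projects onto both factors, and if it contains $(x,\xh)$ whenever $\supp p(\cdot|x)\times\{\xh\}\subseteq S'$. By \eqref{eq:enc}, the support of a root's encoder is a pattern. If all $p(y|x)$ are positive, then the only pattern is the full product.

Let $\Omega_S$ be the set of joint distributions $p(x,\xh)$ with support exactly $S$ and $X$-marginal $p_X$. For a point of $\Omega_S$, collect its positive probabilities in one vector,
\[
\bl=(\ell_1,\dots,\ell_N):=\Big(\big(p(x,\xh)\big)_{S},\ \big(p(y,\xh)\big)_{S'},\ \big(p(\xh)\big)_{\xh}\Big)\;.
\]
Choose an integer basis for the vectors on $S$ whose sum over $\xh$ vanishes for each $x$. In the resulting coordinates $\bm\theta$, the set $\Omega_S$ consists of the positive vectors of the form
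\begin{equation}\label{eq:affine}
\bl=\bl^0+U\bm\theta\;.
\end{equation}
The matrix $U$ has full column rank, and its entries lie in the field $\bb Q(p_{Y|X})$ generated by the numbers $p(y|x)$. Let $C(s)$ be the diagonal matrix whose entries $c_j(s)$ equal $1$, $-s$ and $s-1$ on the three parts of $\bl$, respectively. For any real $s$ we have $\cL_s=\sum_j c_j(s)\,\ell_j\log\ell_j+H(X)-sH(Y)$ on $\Omega_S$. Its gradient and Hessian in $\bm\theta$ are
\begin{equation}\label{eq:grad}
\nabla\cL_s=U^{\top}C(s)\,(\log\bl+\bm1)\qquad\text{and}\qquad G_s:=U^{\top}C(s)\diag(1/\bl)\,U\;.
\end{equation}
The partial derivative of $\sum_j c_j(\beta)\,\ell_j\log\ell_j$ with respect to $p(x,\xh)$ is $\log q_{\xh}(x)-\beta\sum_y p(y|x)\log r_{\xh}(y)$. The gradient vanishes exactly when this depends only on $x$, which is \eqref{eq:enc} on $S$. Off $S$, both sides of \eqref{eq:enc} vanish by the definition of a pattern. Hence \textit{the roots of pattern $S$ are exactly the critical points of $\cL_\beta$ on $\Omega_S$}.

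\section{The IB's ODE without assumptions}
\label{sec:ODE}

We write out the ODE \eqref{eq:implicit} and state our main result. We then express the kernel of its Jacobian by a quadratic form, which is how it enters the proof.

\medskip
Following \cite{agmon}, the variable $\bm x$ consists of the logarithms of the decoder and of the marginal. We keep only the decoder coordinates in $S'$, since the others remain zero under $BA_\beta$. In these coordinates $BA_\beta$ is real-analytic. At a root, set
\[
\omega:=q_{\xh}(x)\big[\delta_{\xh,\xh'}-p(\xh'|x)\big]\qquad\text{and}\qquad\kappa:=\frac{p(y|x)}{r_{\xh}(y)}-1\;,
\]
with their indices suppressed. Index rows by $(y,\xh)$ and then $\xh$, and columns by $(y',\xh')$ and then $\xh'$. Appendix \ref{app:jacobian} shows that
\begin{equation}\label{eq:tensors}
J:=D_{\bm x}BA_\beta=
\begin{pmatrix}
\beta\sum_x\kappa\,\omega\,p(y'|x)&\ \sum_x\kappa\,\omega\\[4pt]
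\beta\sum_x\omega\,p(y'|x)&\ \sum_x\omega
\end{pmatrix},\qquad
D_\beta BA_\beta=-\sum_{(x,\xh')\in S}\begin{pmatrix}\kappa\,\omega\\[2pt]\omega\end{pmatrix}d(x,\xh')\;.
\end{equation}

These formulas differ in two places from Equations (13) and (16) of \cite{agmon}. The right-hand side of the ODE has the opposite sign there. The two right blocks of $J$ also carry a factor $1-\beta$ there. That factor comes from differentiating the input decoder with respect to the input marginal, although the two are independent coordinates. It has no effect when cluster masses are constant in $\beta$, as for the binary symmetric channel used there. We read \cite[Conjecture 5]{agmon} as concerning the actual Jacobian $I-J$ of $Id-BA_\beta$.

By a \textit{branch} on an interval we mean a real-analytic function that assigns to each $\beta$ a root at $\beta$, with a fixed pattern.

\begin{thm}[The IB's ODE, without assumptions]\label{thm:main}
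There is an absolute constant $c$ such that every finite IB problem has a set $\cB\subset(0,\infty)$ with
\begin{equation}\label{eq:bound}
|\cB|\le 2^{\,c\,|\cX|^2(|\cX|+|\cY|)^2}\;,
\end{equation}
for which the following hold on each connected component $\cI$ of $(0,\infty)\setminus\cB$.
\begin{enumerate}
\item[(i)] Every IB root at a point of $\cI$ lies on a branch defined on all of $\cI$. The branch satisfies the ODE \eqref{eq:implicit}, with coefficients \eqref{eq:tensors}.
\item[(ii)] The Jacobian $I-J$ at such a root is non-singular if and only if the root is independent. Up to relabeling clusters, the independent roots form finitely many disjoint branches on $\cI$, whose number also obeys the bound in \eqref{eq:bound}. Each is the unique solution of \eqref{eq:implicit} through any of its points.
\item[(iii)] For $\beta\in\cI$, the reduced roots form finitely many disjoint convex polytopes, whose vertices are the independent roots. The grouping of the branches into polytopes, and into faces of these, does not depend on $\beta$. The optimal roots form one polytope, the same one throughout $\cI$.
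\item[(iv)] At an optimal root with $\beta\in\cI$, $\ \dim\ker(I-J)=T-\rank\,(q_{\xh})_{\xh}$.
\end{enumerate}
\end{thm}

Part (i) supplies the assumption of \cite[Theorem 1]{agmon}. Part (ii) is the conjecture there with ``independent'' in place of ``reduced'', and shows that no weaker condition will do. By (iii), all bifurcations lie in $\cB$, including those of sub-optimal roots with any number of clusters. The proof occupies Sections \ref{sec:transcendence}, \ref{sub:exceptional} and \ref{sub:between}.

At a point of $\Omega_S$, let $V$ be the space of functions $f$ on $S$ with $\bb E[f|X]=0$. The tangent vectors of $\Omega_S$ are the products $p(x,\xh)f(x,\xh)$ with $f\in V$. Define quadratic forms on functions $g$ on $\supp q_{\xh}$, and on $V$, by
\begin{equation}\label{eq:forms}
h_{\xh,s}(g):=\Var\big[g(X)\,\big|\,\xh\big]-s\Var\big[\bb E[g(X)|Y,\xh]\,\big|\,\xh\big]\;,\qquad
h_s(f):=\sum_{\xh}p(\xh)\,h_{\xh,s}\big(f(\cdot,\xh)\big)\;.
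\end{equation}
Let $V_0\subseteq V$ consist of the functions that depend only on $\xh$. These correspond to the linear relations $\sum_{\xh}p(\xh)f(\xh)q_{\xh}=0$, so $\dim V_0=T-\rank\,(q_{\xh})_{\xh}$. The following lemma is proved in Appendix \ref{app:jacobian}. See \cite{critical,wang} for counterparts of (b) in RD.

\begin{lemma}\label{lem:hessian}
\begin{enumerate}
\item[(a)] The form $h_s$ is the Hessian of $\cL_s$ on $\Omega_S$, and its kernel contains $V_0$. The form $h_0$ is positive semi-definite with kernel $V_0$. In particular, $G_0$ is invertible if and only if the $q_{\xh}$ are linearly independent.
\item[(b)] At a root, $\dim\ker(I-J)=\dim\ker G_\beta$. If $G_\beta$ is positive definite, then all the eigenvalues of $J$ lie in $[0,1)$.
\end{enumerate}
\end{lemma}

\section{The tradeoff parameter is transcendental along a branch}
\label{sec:transcendence}

By \eqref{eq:grad} and Lemma \ref{lem:hessian}, singularity is an algebraic relation between $\beta$ and $\bl$. We show that no such relation can determine $\beta$ along a branch of independent roots.

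\medskip
All fields in this section lie in the fraction field of the real-analytic functions on an open interval. We need the following case of \cite[Theorem 3]{ax}.

\begin{thm}[Ax]\label{thm:ax}
Let $z_1,\dots,z_k$, $k\ge1$, be real-analytic functions on an open interval which are linearly independent over $\bb Q$ modulo constant functions. Then $\td\bb R(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})\ge k+1$.
\end{thm}

\begin{thm}\label{thm:trans}
Let $\tau\mapsto\big(\bl(\tau),\beta(\tau)\big)$ be a non-constant real-analytic arc such that $\bl(\tau)$ is an independent root at $\beta(\tau)$, of a fixed pattern. Suppose that the function $\beta$ is algebraic over $\bb K:=\bb R(\ell_1,\dots,\ell_N)$. Then $\beta$ is constant, and its value is algebraic over $\bb Q(p_{Y|X})$.
\end{thm}

\begin{proof}
If $\bl$ were constant, then $\beta$ would be algebraic over $\bb R$ and so constant too. Thus $\bl$ is not constant. Among the functions $\log\ell_j$, choose a basis $\bm z=(z_1,\dots,z_k)$ of their $\bb Q$-span modulo constants. Then $k\ge1$, each $e^{z_i}$ lies in $\bb K$, and
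\begin{equation}\label{eq:logs}
\log\bl=\bm\lambda^0+A\bm z\;,\qquad\text{with }\bm\lambda^0\in\bb R^N,\quad A\in\bb Q^{N\times k}\;.
\end{equation}
Set $M(s):=U^\top C(s)A$. Its entries are polynomials in $s$ over $\bb Q(p_{Y|X})$. We claim that
\begin{equation}\label{eq:ranks}
\rank M(\beta)+1\ \le\ \td\bb K\ \le\ \rank M(0)\;,
\end{equation}
where the rank on the left is taken over the field $\bb R(\beta)$.

For the first inequality, write $\rho:=\rank M(\beta)$. By \eqref{eq:grad} and \eqref{eq:logs}, the IB Equations read
\[
M(\beta)\,\bm z=-U^\top C(\beta)\,(\bm\lambda^0+\bm1)\;.
\]
This is a linear system of rank $\rho$ over $\bb R(\beta)$. It expresses $\rho$ of the $z_i$ in terms of $\beta$ and the other $k-\rho$. Since $\beta$ is algebraic over $\bb K$, we get $\td\bb K(\beta,\bm z)\le\td\bb K+k-\rho$. But this field contains every $z_i$ and $e^{z_i}$, so by Theorem \ref{thm:ax} its transcendence degree is at least $k+1$. Hence $\rho+1\le\td\bb K$.

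For the second inequality, recall that the derivations of $\bb K$ that vanish on $\bb R$ form a $\bb K$-vector space of dimension $\td\bb K$. Let $\partial$ be one of them, and put $\eta_i:=\partial(e^{z_i})/e^{z_i}$. If $\nu$ is a common denominator of the entries of $A$, then \eqref{eq:logs} gives the identities $\ell_j^{\nu}=e^{\nu\lambda_j^0}\prod_i(e^{z_i})^{\nu A_{ji}}$ in $\bb K$. Their logarithmic derivatives are $\diag(1/\bl)\,\partial\bl=A\bm\eta$. By \eqref{eq:affine}, $\bb K=\bb R(\bm\theta)$ and $\partial\bl=U\partial\bm\theta$. Therefore
\[
G_0\,\partial\bm\theta=U^\top C(0)\diag(1/\bl)\,\partial\bl=M(0)\,\bm\eta\;.
\]
A derivation is determined by $\partial\bm\theta$, and $G_0$ is invertible over $\bb K$ by independence and Lemma \ref{lem:hessian}(a). So $\partial\mapsto G_0\,\partial\bm\theta$ is a $\bb K$-linear injection into the column space of $M(0)$. This proves \eqref{eq:ranks}.

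Now take a minor of $M(s)$ of order $\rank M(0)$ which does not vanish at $s=0$. It is a non-zero polynomial over $\bb Q(p_{Y|X})$, and by \eqref{eq:ranks} it vanishes at $s=\beta(\tau)$ for all $\tau$. As $\beta$ is continuous, it is constantly equal to one of the zeros of this polynomial.
\end{proof}

\section{On the number of IB bifurcations}
\label{sec:bifurcations}

Section \ref{sub:exceptional} constructs the set $\cB$ and bounds its size, and Section \ref{sub:between} completes the proof of Theorem \ref{thm:main}. Section \ref{sub:conjecture} then examines the gap between reduced and independent roots.

\subsection{The exceptional values}
\label{sub:exceptional}

To pass from arcs to the whole set of roots, we use two standard facts.

\begin{thm}\label{thm:khov}
Let $E\subseteq\bb R^k$ be the common zero set of finitely many real polynomials of degree at most $D$, $D\ge 1$, in $t_1,\dots,t_k,e^{t_1},\dots,e^{t_k}$.
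\begin{enumerate}
\item[(a)] \textup{(Khovanskii \cite{khovanskii}; see \cite[Section 3]{gv}.)} $E$ has at most $2^{k^2}(c_0kD)^{c_0k}$ connected components, for an absolute constant $c_0$.
\item[(b)] \textup{(\L ojasiewicz; see \cite[Section 2]{bm}.)} $E$ is a countable union of connected real-analytic submanifolds.
\end{enumerate}
\end{thm}

Independent roots have $T\le|\cX|$. So they have at most $|\cX|\,2^{|\cX|^2}$ patterns, and $N\le N_0:=|\cX|(|\cX|+|\cY|+1)$. Fix such a pattern $S$. For each $\xh$, fix a basis of the vectors $u$ on $\{x:(x,\xh)\in S\}$ that sum to zero, and let $G_{\xh,s}$ be the matrix of the form
\[
u\ \mapsto\ \sum_{x:\,(x,\xh)\in S}\frac{u(x)^2}{p(x,\xh)}-s\sum_{y:\,(y,\xh)\in S'}\frac{\big(\sum_xp(y|x)u(x)\big)^2}{p(y,\xh)}\;.
\]
This form is $p(\xh)\,h_{\xh,s}(g)$, where $g=u/p(\cdot,\xh)$ ranges over the functions of mean zero under $q_{\xh}$. Its degeneracy at $s=\beta$ is the cluster-splitting condition of \cite{gedeon,zaslavsky}. With empty determinants equal to 1, set
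\[
\Gamma(\bl,s):=\det G_s\cdot\prod_{\xh}\det G_{\xh,s}\;.
\]
This is a polynomial of degree at most $4N$ in $s$ and the $1/\ell_j$. Each $G_{\xh,0}$ is positive definite, so a root is independent if and only if $\Gamma(\bl,0)\ne0$. We call an independent root at $\beta$ \textit{regular} if also $\Gamma(\bl,\beta)\neq0$. Let $\cM_S^{\rm reg}$ and $\cM_S^{\rm sing}$ be the sets of pairs $(\bl,\beta)$, $\beta>0$, where $\bl$ is an independent root at $\beta$ of pattern $S$ which is regular or not, respectively.

Both sets can be written in the form of Theorem \ref{thm:khov}. Use variables $\beta,\lambda_0,\zeta$ and $\lambda_j,\xi_j$ for $1\le j\le N$. Write $e^{\lambda_j}$ for $\ell_j$ and $\xi_j$ for $1/\ell_j$. Impose the linear equations of the affine space \eqref{eq:affine}, together with
\begin{equation}\label{eq:encoding}
\beta=e^{\lambda_0}\;,\qquad\xi_je^{\lambda_j}=1\;,\qquad U^\top C(\beta)\,\big((\lambda_j)_{j=1}^N+\bm1\big)=\bm0\;.
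\end{equation}
For $\cM_S^{\rm reg}$, add $\zeta\,\Gamma(\bl,0)\Gamma(\bl,\beta)=1$. For $\cM_S^{\rm sing}$, add $\zeta\,\Gamma(\bl,0)=1$ and $\Gamma(\bl,\beta)=0$. All the variables are analytic functions of $(\bl,\beta)$, so we may identify the two sets with these zero sets. There are $O(N_0)$ variables and the degrees are $O(N_0)$. Each set thus has $2^{O(N_0^2)}$ connected components. We take $\cB:=\cB_1\cup\cB_2\cup\cB_3$, as follows.

\paragraph*{Singular values.}
Let $\cB_1$ be the set of values of $\beta$ on the sets $\cM_S^{\rm sing}$. Along any analytic arc in $\cM_S^{\rm sing}$, the polynomial $\Gamma(\bl,s)\in\bb R(\bl)[s]$ has a non-zero constant term and vanishes at $s=\beta$. So $\beta$ is algebraic over $\bb R(\bl)$, and by Theorem \ref{thm:trans} it is constant along the arc. It is therefore constant on each submanifold in Theorem \ref{thm:khov}(b), and takes only countably many values on $\cM_S^{\rm sing}$. Being continuous, it is constant on each connected component. Summing over patterns, $|\cB_1|\le2^{O(N_0^2)}$.

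\paragraph*{Endpoints.}
At a point of $\cM_S^{\rm reg}$ the Hessian $G_\beta$ is invertible. By the analytic Implicit Function Theorem, $\cM_S^{\rm reg}$ is locally the graph of an analytic function of $\beta$. A connected component is thus a one-dimensional manifold on which $\beta$ is a local homeomorphism. It cannot be a circle, since $\beta$ would attain a maximum. So it is an interval on which $\beta$ is strictly monotone. That is, it is the graph of a branch on an open interval, which we call a \textit{maximal branch}. There are $2^{O(N_0^2)}$ of these in all. Let $\cB_2$ be the set of their endpoints in $(0,\infty)$.

\paragraph*{Coincidences.}
Consider the following conditions on two roots at the same $\beta$:
\begin{enumerate}
\item[(C1)] their partition functions are equal;
\item[(C2)] their values of $\cL_\beta$ are equal;
\item[(C3)] a given cluster of the first and a given cluster of the second have equal decoders.
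\end{enumerate}
For two maximal branches, each condition is analytic in $\beta$. So it holds either on their entire common interval or on a discrete subset of it. Let $\cB_3$ be the union of all these discrete subsets.

To count, fix two patterns and a condition. Consider the set of triples $(\bl,\bl',\beta)$ where $\bl$ and $\bl'$ are regular roots at $\beta$ of these patterns which satisfy the condition. It is described by two copies of the equations above and by the condition itself. The latter is polynomial of bounded degree in our variables and their exponentials. This is clear for (C2) and, after clearing denominators, for (C3). For (C1), use $\log Z(x)=\log p(x)-\log q_{\xh}(x)-\beta d(x,\xh)$ for any $(x,\xh)$ in the pattern. Each point of $\cB_3$ comes from an isolated point of one such set, and an isolated point is a connected component. Hence $|\cB_3|\le2^{O(N_0^2)}$, and \eqref{eq:bound} follows.

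\subsection{The roots between exceptional values}
\label{sub:between}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cI$ be a connected component of $(0,\infty)\setminus\cB$.

(ii) If a root is not independent then $V_0\neq\{0\}$, and $I-J$ is singular by Lemma \ref{lem:hessian}. An independent root at $\beta\in\cI$ is regular, as $\beta\notin\cB_1$, so $I-J$ is non-singular by the same lemma. Its maximal branch has no endpoint in $\cI$, and so is defined on all of $\cI$. Two maximal branches that agree up to relabeling at one point do so everywhere, since they are then the same connected component of some $\cM_S^{\rm reg}$. Near such a branch, \eqref{eq:implicit} can be solved for $\frac{d\bm x}{d\beta}$ with an analytic right-hand side, which gives uniqueness.

(iii) By (ii) and Lemma \ref{lem:convex}, only finitely many of the disjoint sets $\cR_Z(\beta)$ are non-empty. Each is a polytope whose vertices are its independent roots. For any two branches, each of (C1)--(C3) holds everywhere on $\cI$ or nowhere on it. By (C1), the grouping into polytopes is constant. By \eqref{eq:polytope}, the faces of a polytope are obtained by restricting the support. So a set of its vertices is the vertex set of a face exactly when it contains every vertex whose decoders all occur among its members. By (C3), this property does not depend on $\beta$. By (C2) and continuity, the ordering of the branches by $\cL_\beta$ is constant. With Lemma \ref{lem:convex}(b), the same polytope is optimal throughout.

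(i) Write a reduced root as a convex combination of the vertices of its polytope, and let these vertices move along their branches with the coefficients fixed. By (iii), the result is a root at every $\beta\in\cI$. By (C3), the same clusters are merged at every $\beta$, so its decoders and masses are analytic and its pattern is fixed. For a root that is not reduced, split the clusters of this branch in fixed ratios. The ODE follows by differentiating $\bm x(\beta)=BA_\beta[\bm x(\beta)]$.

(iv) Split a cluster $\xh$ of an optimal root into two, with joint probabilities $\frac12p(x,\xh)\big(1\pm\epsilon g(x)\big)$. The Lagrangian is even in $\epsilon$, and by Lemma \ref{lem:hessian}(a) its second derivative at $0$ is $p(\xh)\,h_{\xh,\beta}(g)$. Optimality gives $h_{\xh,\beta}\ge0$. This form depends only on $q_{\xh}$ and $\beta$. By Lemma \ref{lem:convex}(a), $q_{\xh}$ also occurs in an independent root at $\beta$, which is regular. So $h_{\xh,\beta}$ is non-degenerate on the functions of mean zero, and hence vanishes only on constants. By \eqref{eq:forms}, $h_\beta$ is positive semi-definite with kernel exactly $V_0$. Lemma \ref{lem:hessian}(b) concludes the proof.
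\end{proof}

Theorem \ref{thm:trans} also restricts what can happen at the exceptional values.

\begin{cor}\label{cor:algebraic}
If a finite IB problem has infinitely many independent roots at $\beta$, then $\beta$ is algebraic over $\bb Q(p_{Y|X})$, whatever the source $p_X$.
\end{cor}

\begin{proof}
For some pattern, the independent roots at this $\beta$ form an infinite set. It has the form of Theorem \ref{thm:khov}, by \eqref{eq:encoding} with $\beta$ fixed and $\zeta\,\Gamma(\bl,0)=1$. Having finitely many components, it is uncountable, and so contains a submanifold of positive dimension. Apply Theorem \ref{thm:trans} to a non-constant arc in it.
\end{proof}

Such values do occur. For $Y=X$, the Lagrangian $\cL_1$ vanishes identically, so every encoder is a root at $\beta=1$.

\subsection{Reduced roots that are not independent}
\label{sub:conjecture}

By Theorem \ref{thm:main}(ii), the conjecture of \cite{agmon} holds at a reduced root outside $\cB$ exactly when that root is independent. We show that this is automatic for up to three clusters, and not for four.

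\begin{prop}\label{prop:small}
Let $\beta\notin\cB$. Both $I(X;\Xh)$ and $I(Y;\Xh)$ are constant on each polytope of roots. No inverse encoder of a reduced root is a convex combination of the others. Consequently, $I-J$ is non-singular at every reduced root with $T\le3$, and at every reduced root if $|\cX|=2$.
\end{prop}

\begin{proof}
Along a branch, $\frac{d}{d\beta}\cL_\beta=-I(Y;\Xh)$, since the gradient in \eqref{eq:grad} vanishes. The vertex branches of one polytope have equal values of $\cL_\beta$ throughout $\cI$. So they have equal $I(Y;\Xh)$, and hence equal $I(X;\Xh)$. Both informations are affine on \eqref{eq:polytope}, which gives the first claim.

Suppose that a reduced root has $q_1=\sum_{\xh\ne1}a_{\xh}q_{\xh}$ with convex coefficients $a_{\xh}$. Distribute the mass of cluster $1$ among the others in these proportions. By \eqref{eq:polytope}, this gives a root in the same polytope. The $q_{\xh}$ are distinct and entropy is strictly concave, so $I(X;\Xh)$ strictly increases, a contradiction.

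Finally, the coefficients of a linear relation among probability vectors sum to zero. A non-trivial relation among at most three of them therefore expresses one as a convex combination of the others. If $|\cX|=2$, any three probability vectors satisfy such a relation, so $T\le2$.
\end{proof}

For four clusters, take two independent copies of a binary symmetric channel with crossover probability $0<\alpha<\frac12$ and a uniform source. The matrix $p_{Y|X}$ is positive and invertible. For every $\beta>(1-2\alpha)^{-2}$, a single copy has a symmetric root with two distinct clusters \cite[Appendix E]{agmon}. Apply its encoder to the first input bit and ignore the second. This only adds a constant to $d(x,\xh)$, so it gives a root of the product problem. By symmetry, its partition function is a constant. Exchanging the two bits gives another root with the same partition function and two different decoders. By Lemma \ref{lem:convex}(a), the midpoint of these roots is a reduced root on four clusters which is not independent. Its Jacobian is singular for every $\beta>(1-2\alpha)^{-2}$.

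Restricting the conjecture to optimal roots does not save it. The following is proved in Appendix \ref{app:example}.

\begin{prop}\label{prop:example}
Let $X$ be uniform on the twelve vectors in $\{-1,0,1\}^3$ that have exactly one zero coordinate. Let $\cY=\{1,2,3\}\times\{\pm1\}$, and $p(i,\sigma|x)=(2+\sigma x_i)/12$. For every $18<\beta\le19$, there is a reduced optimal root at which $I-J$ is singular.
\end{prop}

By Theorem \ref{thm:main}(iii), at most finitely many of the $\beta$ values in these two examples are bifurcations. Both thus contradict \cite[Conjecture 5]{agmon} as stated.

\section{Consequences for root-tracking and for the IB curve}
\label{sec:tracking}

By Theorem \ref{thm:main}(iii), each interval $\cI$ carries a branch of independent optimal roots. By the proof of (iv), $G_\beta$ is positive definite along it. We draw two consequences.

\medskip
The \textit{modified Euler method} of \cite[Section 4]{agmon} takes an Euler step of size $\Delta\beta$ along \eqref{eq:implicit}, normalizes the distributions, and applies $BA_{\beta+\Delta\beta}$ once. An approximate analysis there predicts that it is of second order. We can now prove this between exceptional values.

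\begin{cor}\label{cor:euler}
Let $\bm x(\beta)$ be a branch of independent optimal roots, and fix a compact interval in $\cI$. There are $K,\epsilon>0$ and $0<\vartheta<1$ with the following property. If $|\Delta\beta|\le\epsilon$ and the normalized initial point $\bm x_0$ is within $\epsilon$ of $\bm x(\beta_0)$, then the iterates of the modified Euler method satisfy
\[
\|\bm x_n-\bm x(\beta_n)\|\le K\big(\vartheta^n\,\|\bm x_0-\bm x(\beta_0)\|+|\Delta\beta|^2\big)\;,
\]
whenever $\beta_0$ and $\beta_n:=\beta_0+n\Delta\beta$ lie in that interval.
\end{cor}

\begin{proof}
By Lemma \ref{lem:hessian}(b), the spectral radius of $J$ is less than 1 along the branch. So $W:=\sum_{i\ge0}(J^i)^\top J^i$ is the unique solution of the linear equation $W-J^\top WJ=I$, and is analytic in $\beta$. The norms $\|\bm v\|_\beta^2:=\bm v^\top W\bm v$ satisfy $\|J\bm v\|_\beta^2=\|\bm v\|_\beta^2-\|\bm v\|^2$. On the compact interval, $J$ is thus a uniform contraction in these norms, and the norms at consecutive grid points differ by a factor $1+O(|\Delta\beta|)$.

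The normalized Euler step is smooth in $(\bm x,\beta,\Delta\beta)$ near the branch. At $\Delta\beta=0$ it fixes every normalized point. At $\bm x(\beta)$, its derivative in $\Delta\beta$ is then $\frac{d\bm x}{d\beta}$, since normalization fixes the branch. So it turns the error $\bm e_n:=\bm x_n-\bm x(\beta_n)$ into $\bm e'=\bm e_n+O\big(|\Delta\beta|\,\|\bm e_n\|+|\Delta\beta|^2\big)$. The BA iteration returns a normalized point with error $J\bm e'+O(\|\bm e'\|^2)$. Hence there are $\vartheta<1$ and $K'$ such that
\[
\|\bm e_{n+1}\|_{\beta_{n+1}}\le\vartheta\,\|\bm e_n\|_{\beta_n}+K'|\Delta\beta|^2
\]
whenever $\bm e_n$ and $\Delta\beta$ are small enough. For small $\epsilon$ the errors remain in this range by induction, and summing the geometric series gives the claim.
\end{proof}

\begin{cor}
The IB curve of a finite problem is the union of at most $|\cB|+1$ real-analytic arcs with strictly negative second derivative, at most $|\cB|$ line segments, finitely many points, and a horizontal ray.
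\end{cor}

\begin{proof}
The curve \eqref{eq:curve} is concave and attained \cite{ww}, with slopes in $[0,1]$. Its points with a horizontal supporting line form a ray. Those with a supporting line of slope $1/\beta$ are the images of the optimal roots at $\beta$. They form a segment or a point if $\beta\in\cB$, and a point otherwise, by Proposition \ref{prop:small}.

On each $\cI$, follow an independent optimal branch $\bm\theta(\beta)$. Differentiating $\nabla I(X;\Xh)=\beta\nabla I(Y;\Xh)$ gives $G_\beta\bm\theta'=\nabla I(Y;\Xh)$, so that
\[
\tfrac{d}{d\beta}I(X;\Xh)=\beta\,\tfrac{d}{d\beta}I(Y;\Xh)=\beta\,(\bm\theta')^{\top}G_\beta\,\bm\theta'\;.
\]
If $\bm\theta'$ vanishes somewhere, then so do both gradients. That point is then a root at every $\beta$, and the branch is constant by uniqueness. Otherwise $\frac{d}{d\beta}I(X;\Xh)>0$ on $\cI$. The branch then traces the graph of an analytic function of slope $1/\beta$, whose second derivative is negative.
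\end{proof}

\section{Concluding remarks}

For a finite IB problem, the smooth dynamics proposed in \cite{agmon} are present at all but finitely many tradeoff values. To make the ODE non-singular, one must remove linear dependencies among inverse encoders in addition to merging identical clusters. By \eqref{eq:polytope}, this amounts to moving to a vertex of a polytope, which leaves the Lagrangian unchanged.

We do not know how far the bound \eqref{eq:bound} is from the truth, and its proof gives no efficient way to locate $\cB$. In particular, Corollary \ref{cor:euler} does not say how to continue along an optimal root across an exceptional value.

\appendix
\part*{Appendix}

\section{The derivatives of $BA_\beta$, and proof of Lemma \ref{lem:hessian}}
\label{app:jacobian}

We factor the derivative of a BA iteration through the encoder. This gives both \eqref{eq:tensors} and Lemma \ref{lem:hessian}.

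\medskip
Fix a root of pattern $S$, and give the functions on $S$ the inner product $\bb E[fg]$. Then $\Pi f:=f-\bb E[f|X]$ is the orthogonal projection onto $V$. Write $f_1:=\bb E[f|\Xh]$ and $f_2:=\bb E[f|Y,\Xh]$. For $a$ on $S'$ and $b$ on the clusters, define
\[
P(a,b)(x,\xh):=b(\xh)+\beta\sum_yp(y|x)\,a(y,\xh)\;,\qquad Qf:=(f_2-f_1,\ f_1)\;.
\]
Perturb the input log-decoder by $a$, the input log-marginal by $b$, and $\beta$ by $\gamma$. To first order, the logarithm of the numerator in \eqref{eq:enc} changes by $P(a,b)-\gamma d$. Dividing by $Z$ subtracts its conditional mean given $X$. So the log-encoder changes by $f=\Pi\big(P(a,b)-\gamma d\big)$. In turn, the outputs $\log p(\xh)$ and $\log p(y,\xh)$ change by $f_1$ and $f_2$. Thus
\begin{equation}\label{eq:factor}
J=Q\,\Pi P\qquad\text{and}\qquad D_\beta BA_\beta=-Q\,\Pi d\;.
\end{equation}
Since $f_1=\sum_xq_{\xh}(x)f(x,\xh)$ and $f_2-f_1=\sum_x\kappa\,q_{\xh}(x)f(x,\xh)$, this is \eqref{eq:tensors}.

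\begin{proof}[Proof of Lemma \ref{lem:hessian}]
(a) At any point of $\Omega_S$, the tangent vector given by $f\in V$ changes the three parts of $\log\bl$ by $f$, $f_2$ and $f_1$. By \eqref{eq:grad}, the Hessian in this direction is
\[
\bb Ef^2-s\,\bb Ef_2^2+(s-1)\,\bb Ef_1^2=\bb E(f-f_1)^2-s\,\bb E(f_2-f_1)^2=h_s(f)\;.
\]
If $f\in V_0$ then $f=f_1=f_2$, so $f$ lies in the kernel of the associated bilinear form. Moreover, $h_0(f)\ge0$, with equality only if $f=f_1$.

(b) The two products of a pair of linear maps have the same non-zero eigenvalues, with the same geometric multiplicities. By \eqref{eq:factor}, we may therefore replace $J$ with $\tilde J:=\Pi PQ$ on $V$. By the Markov property, $P(a,b)=\bb E[b+\beta a|X,\Xh]$. So for $f,g\in V$,
\[
\bb E\big[g\,\tilde Jf\big]=\bb E\big[g\,\big(f_1+\beta(f_2-f_1)\big)\big]=\bb E[g_1f_1]+\beta\,\bb E\big[(g_2-g_1)(f_2-f_1)\big]\;.
\]
Thus $\tilde J$ is self-adjoint and positive semi-definite, and $\bb E[f\,(I-\tilde J)f]=h_\beta(f)$. Both claims follow.
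\end{proof}

\section{Proof of Proposition \ref{prop:example}, on a singular optimal root}
\label{app:example}

We build an optimal root from the orbit of a single inverse encoder, and show that this orbit is linearly dependent.

\medskip
For $q\in\Delta[\cX]$, let $\bm\mu:=\sum_xq(x)\,x$ be its mean. Let $\psi(t):=\int_0^t\artanh u\,du$. The function in \eqref{eq:phi} is
\[
\varphi_\beta(q)=D_{KL}[q\|p_X]-\frac\beta3\sum_{i=1}^3\psi(\mu_i/2)\;.
\]
Let $q$ be a minimizer of $\varphi_\beta$. The signed permutations of the coordinates preserve $\varphi_\beta$ and act transitively on $\cX$. So the orbit of $q$, with uniform weights, averages to $p_X$ and defines an encoder. By \eqref{eq:phi} it is optimal, and so is a root. It is reduced because its inverse encoders are distinct.

We claim that no coordinate of $\bm\mu$ vanishes. Given this, the eight distributions $q_{\bm\sigma}(x):=q(\sigma_1x_1,\sigma_2x_2,\sigma_3x_3)$, $\bm\sigma\in\{\pm1\}^3$, are distinct members of the orbit. Every $x\in\cX$ has a zero coordinate, and so $\sum_{\bm\sigma}\sigma_1\sigma_2\sigma_3\,q_{\bm\sigma}=0$. The root is then not independent, and Lemma \ref{lem:hessian} gives the proposition.

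To prove the claim, put $\tau:=\beta/12\in(\frac32,\frac{19}{12}]$ and $a(t):=\frac{\artanh t}{t}=\sum_{j\ge0}\frac{t^{2j}}{2j+1}$. The minimizer $q$ has full support, since $D_{KL}[q\|p_X]$ has inward derivative $-\infty$ at the boundary and the other term is smooth. Stationarity gives
\begin{equation}\label{eq:meanfield}
q(x)\propto e^{\langle\bm b,x\rangle}\;,\qquad b_i=\tau\,\mu_i\,a(\mu_i/2)\;.
\end{equation}
Suppose that some $\mu_i$ vanishes. By symmetry we may take $b_1\ge b_2\ge b_3=0$. With $c_i:=\cosh b_i$,
\[
\mu_1=\frac{(1+c_2)\sinh b_1}{c_1c_2+c_1+c_2}\;,\qquad v:=\sum_xq(x)\,x_3^2=\frac{c_1+c_2}{c_1c_2+c_1+c_2}\;.
\]
The perturbation $q(x)(1+\epsilon x_3)$ leaves $\mu_1$ and $\mu_2$ unchanged and sets $\mu_3=\epsilon v$. The second derivative of $\varphi_\beta$ along it is $v-\tau v^2$. Minimality therefore requires
\begin{equation}\label{eq:stable}
\tau v\le1\;.
\end{equation}
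If $b_1=0$ then $v=\frac23$, which contradicts \eqref{eq:stable}. Otherwise, let $t:=\tanh(b_1/2)\in(0,1)$, so that $b_1=2t\,a(t)$. From $1\le c_2\le c_1$ we get
\begin{equation}\label{eq:estimates}
\mu_1\le\frac{\sinh b_1}{c_1+\frac12}=\frac{4t}{3+t^2}\;,\qquad
\frac v{\mu_1}\ge\frac{2c_1}{(1+c_1)\sinh b_1}=\frac{1-t^4}{2t}\;.
\end{equation}
In particular $\mu_1/2\le2t/3$, and the series for $a$ gives $a(\mu_1/2)-1\le\frac49\big(a(t)-1\big)$. Also $a(t)-1\ge t^2/3$, and $(1+z)/(1+\frac49z)$ increases with $z\ge0$. Hence
\[
R:=\frac{a(t)}{a(\mu_1/2)}\ge\frac{27+9t^2}{27+4t^2}\ge1\;.
\]
By \eqref{eq:meanfield}, $\tau\mu_1=2tR$. The first estimate in \eqref{eq:estimates} then gives $\frac{19}{12}\ge\tau\ge\frac{3+t^2}2$, so $t^2\le\frac16$. The second gives
\[
\tau v\ge R\,(1-t^4)\ge1+\frac{t^2\,(5-27t^2-9t^4)}{27+4t^2}>1\;,
\]
because $27t^2+9t^4\le\frac{19}4$. This contradicts \eqref{eq:stable}, and proves the claim.\qed

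\end{document}
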